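# Exact Cancellation and Sharp Exponential Bounds for Streaming Optimized Certainty Equivalent Risk Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the averaged stochastic approximation estimator of Optimized Certainty Equivalent (OCE) risk with step sizes $b/j^\alpha$. For an $L$-smooth disutility, the finite sample bound of Ghosh, Prashanth and Jagannathan contains the factor $\exp(24L^4b^4)$. We determine how far this factor can be improved. In the worst case the correct order is $\exp((\Lambda_\alpha+o(1))(Lb)^{1/\alpha})$ for an explicit $\Lambda_\alpha$, and the estimator needs that many samples to reach any fixed accuracy. For mean-variance risk the answer is entirely different. The iterates still become exponentially large, but this growth cancels in their average, and after a polynomial burn-in the best constant tends to that of the sample mean as $b\to\infty$. An arbitrarily small difference between the curvatures for large losses and large gains destroys the cancellation, and we find the exact exponent in that case too. Both effects follow from a positivity property of Polyak–Ruppert averaging that holds even when the steps are unstable.

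## 1 Introduction

Risk measures summarize an uncertain loss by one number, and in practice this number has to be estimated from data. The OCE family of Ben-Tal and Teboulle [3] includes mean-variance risk, entropic risk and Conditional Value-at-Risk. Each member is the value of a scalar convex problem, so it can be estimated from a stream of samples by stochastic approximation.

Ghosh, Prashanth and Jagannathan [8, Section 4] analyze such an estimator, with step sizes $b/j^\alpha$ and iterate averaging. They bound its mean-squared error by $\mathcal K^2/m$ after $m$ samples, for any $b$. Their $\mathcal K$ involves an unspecified function of $b$ and, for non-quadratic disutilities, the factor $\exp(24L^4b^4)$. Their experiments use mean-variance risk with $L=1$ and $b\in\{10,100\}$, far above the stability threshold $2/L$. We ask what the true dependence on $b$ is.

**Our contributions.** First, we show that for mean-variance risk the initial explosion of the iterates cancels in their average. After $(Lb)^{1/\alpha}$ samples, the bound holds with $\mathcal K=\sqrt{\operatorname{Var}X}+O(b^{-1/(2\alpha)})$.

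Next, we replace the exponent $24L^4b^4$ by $\Lambda_\alpha(Lb)^{1/\alpha}$ for every admissible disutility. We prove a matching lower bound, including the constant $\Lambda_\alpha$, for every condition number greater than one. More generally, we compute the exact exponent from the way a disutility departs from a quadratic at infinity. This exponent is discontinuous at mean-variance risk.

Finally, we carry these results over to the estimate of the risk itself, and extend the cancellation to averaged stochastic gradient descent (SGD) on quadratics in any dimension.

**Related work.** Stochastic approximation for OCE risk was studied asymptotically in [10], and recent bounds for the batch estimator appear in [9]. The streaming bound in [8] is an application of [2, Theorem 3]. The transient growth of SGD iterates under large steps is well known [1, 2]. We compare with the closest works as follows.

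(i) Yang et al. [12] identify the scale $(Lb)^{1/\alpha}$ for untuned SGD. For $\alpha=1/2$, their upper and lower complexity bounds contain $(4e)^{2(Lb)^2}$ and $(8e)^{(Lb)^2/8}$. Their lower bound concerns individual iterates, and uses a nearly flat region that depends on the horizon. We treat the average on a fixed strongly convex problem, and our exponents match. Growth of the iterates alone does not give a lasting lower bound here, as Theorem 1 shows.

(ii) Polyak and Juditsky [11] write the average as a weighted sum of the noise terms, and bound the weights for a fixed schedule. Gadat and Panloup [7] obtain the sharp leading term of the error, with an unspecified constant in the remainder. Our weight bounds are uniform in $b$. We know of no earlier result of this kind for unstable steps.

(iii) Our proof uses the idea, found in Bertoin and Yor [5] and Berg and Durán [4], that successive products of values of a Bernstein function form a moment sequence. We prove the case that we need. Our treatment of the late, stable iterations (Lemma 3) follows [2, 11].

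## 2 OCE Risk Measure

**Definition 1.** The OCE risk of a loss $X$ under a disutility $\phi$ is
$$\mathrm{oce}(X)=\inf_{t\in\mathbb R}\{t+\mathbb E\,\phi(X-t)\}.$$
We write $e^*$ for the minimizer and set $\psi=\phi'-1$.

We make the following assumptions.

**(A1)** $\phi(0)=0$, $\phi'(0)=1$, and $0<\mu\le\phi''\le L$.

**(A2)** $\phi''$ is $M$-Lipschitz.

**(A3)** $\mathbb EX^4<\infty$ and $\sigma^2:=\operatorname{Var}X>0$.

Apart from excluding constant losses, these are the conditions of the streaming bound in [8]. As in the mean-variance example there, $\phi$ is not required to be monotone. The minimizer is unique and satisfies $\mathbb E\psi(X-e^*)=0$.

Mean-variance risk is the case $\psi(y)=cy$, with $\mu=L=c$ and $e^*=\mathbb EX$. The next definition measures departures from this case.

**Definition 2 (Imbalance).** The disutility has *imbalance of order* $\beta\in(0,1]$ if the limits $c_\pm=\lim_{y\to\pm\infty}\psi(y)/y$ exist and, for some $c>0$, the function $g(y)=\psi(y)-cy$ satisfies:

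(a) $g$ is bounded below or bounded above;

(b) $|g(y)|\le|y|^{\beta+o(1)}$ as $|y|\to\infty$, with equality as $y\to+\infty$ or as $y\to-\infty$.

Whenever $c_+\ne c_-$, the imbalance has order one, as is seen by taking $c=(c_++c_-)/2$.

Fix $\alpha\in(1/2,1)$. For $p,q>0$, let $u(p,q)=(1/p+1/q)^{-1/\alpha}$ and
$$\Lambda(p,q)=\frac12\int_0^{u(p,q)}\log\big[(pu^{-\alpha}-1)(qu^{-\alpha}-1)\big]\,du .$$
This function is positive and continuous. We have $\Lambda(c,c)=\Lambda_\alpha c^{1/\alpha}$, where
$$\Lambda_\alpha=\int_0^{2^{-1/\alpha}}\log(u^{-\alpha}-1)\,du=\int_0^{1/2}\frac{v^{1/\alpha-1}}{1-v}\,dv<\log2 .$$
For instance, $\Lambda_{2/3}=2\log(1+\sqrt2)-\sqrt2\approx0.349$. Table 1 lists some consequences of our results.

**Table 1.** Samples needed to estimate the risk to a fixed accuracy as $b\to\infty$ (Theorem 4). Here $0<\theta<c$ and $0<\beta<1$.

| Disutility | $\psi(y)$ | Samples |
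|---|---|---|
| Mean-variance | $cy$ | $\Theta(b^{1/\alpha})$ |
| With a Lipschitz penalty | $cy+\theta\tanh y$ | $O(b^2)$ |
| Imbalance of order $\beta$ | $cy+\theta((1+y^2)^{\beta/2}-1)$ | $\exp\big((\beta\Lambda(c,c)+o(1))b^{1/\alpha}\big)$ |
| Unequal curvatures | $cy+\theta(\sqrt{1+y^2}-1)$ | $\exp\big((\Lambda(c+\theta,c-\theta)+o(1))b^{1/\alpha}\big)$ |

As $\theta\downarrow0$, the exponent in the last row tends to $\Lambda(c,c)>0$. At $\theta=0$ it is zero.

## 3 Stochastic approximation for OCE risk estimation

**The estimators.** Let $X_1,X_2,\dots$ be i.i.d. copies of $X$, let $t_0$ be deterministic, and let $\gamma_j=bj^{-\alpha}$. The estimators of [8] are
$$t_j=t_{j-1}+\gamma_j\psi(X_j-t_{j-1}),\qquad \bar t_m=\frac1m\sum_{i=0}^{m-1}t_i,\qquad \widehat{\mathrm{oce}}_m=\bar t_m+\frac1m\sum_{i=1}^m\phi(X_i-\bar t_m).$$
We write $\|\cdot\|_r$ for the $L^r$ norm, and
$$\delta_j=t_j-e^*,\qquad \xi_j=X_j-e^*,\qquad Y_j=X_j-t_{j-1},\qquad T=b^{1/\alpha}.$$
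Asymptotic statements refer to $b\to\infty$ with $\phi$, $t_0$, $\alpha$ and the law of $X$ fixed. Constants $C$ may depend on these, but never on $b$ or $m$.

The steps are unstable for $O(T)$ iterations, and $T=o(b^2)$. To measure the effect that outlasts this phase, define
$$K(b)=\sup_{m\ge b^2}\sqrt m\,\|\bar t_m-e^*\|_2 .$$
Any valid constant $\mathcal K$ in the bound of [8] is at least $K(b)$.

**A useful expression for $\bar t_m$.** Fix $c>0$ with $B:=cb\ge2$, and put
$$a_j=\frac{j^\alpha}{B},\qquad P_{j,i}=\prod_{k=j+1}^i\Big(1-\frac1{a_k}\Big),\qquad S_j=\sum_{i\ge j}P_{j,i},\qquad w_j=\frac{S_j}{a_j}\quad(j\ge1).$$
Empty products equal one. The series converge absolutely, because $|P_{j,i}|$ eventually decays exponentially in $i^{1-\alpha}$.

With $g(y)=\psi(y)-cy$, the update reads
$$\delta_j=(1-1/a_j)\delta_{j-1}+\big(\xi_j+g(Y_j)/c\big)/a_j .$$
Multiply by $S_j$, use $S_{j-1}=1+(1-1/a_j)S_j$, and sum over $j$. This gives
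$$m(\bar t_m-e^*)=S_0\delta_0-S_m\delta_m+\sum_{j=1}^m w_j\Big(\xi_j+\frac{g(Y_j)}c\Big).\tag{1}$$
The following lemma is our main tool.

**Lemma 1.** For every $B\ge2$ and $j\ge1$,
$$0\le S_0\le\frac1B,\qquad 1\le w_j\le1+\frac{2}{Bj^{1-\alpha}}\le2 .$$

*Proof.* See Appendix A. ∎

The lemma asserts a very large cancellation. The initial terms of $S_0$ alternate in sign and reach size $\exp((\Lambda_\alpha+o(1))B^{1/\alpha})$. Already for $\alpha=2/3$ and $B=9$, they exceed $2000$ in absolute value, while their sum lies in $[0,1/9]$.

**Bounds for mean-variance risk.** Here the batch estimator of $e^*$ is the sample mean $\bar X_m$.

**Theorem 1.** Let $\psi(y)=cy$ and $B=cb\ge2$, and let $X$ have finite variance $\sigma^2$. For every $m\ge B^{1/\alpha}$,
$$\|\bar t_m-\bar X_m\|_2\le\frac{3|\delta_0|+8\sigma\sqrt{m^\alpha/B}}{m},\qquad \sqrt m\,\|\bar t_m-e^*\|_2\le\sigma+\frac{3|\delta_0|+8\sigma}{B^{1/(2\alpha)}} .\tag{2}$$
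In contrast, if $\sigma>0$ and $m=\lfloor(B/2)^{1/\alpha}\rfloor$, then $\|\bar t_m-e^*\|_2\ge\exp((\Lambda_\alpha-o(1))B^{1/\alpha})$.

*Proof.* See Appendix B. ∎

Thus $K(b)\to\sigma$, and the burn-in in (2) is optimal within a factor of four. The average itself becomes exponentially large, and later iterates undo this.

The cancellation depends on the fine structure of the schedule. For the standard schedule, $m\,\mathbb E(\bar t_m-e^*)\to S_0\delta_0$ as $m\to\infty$, with $S_0\in[0,1/B]$. Using each step size twice changes this completely.

**Proposition 1.** Let $\psi(y)=cy$, and use the steps $\gamma_{2k-1}=\gamma_{2k}=b(2k)^{-\alpha}$. Then $m\,\mathbb E(\bar t_m-e^*)\to\widetilde S\delta_0$ as $m\to\infty$, where $\widetilde S\ge\exp((\Lambda_\alpha-o(1))(cb)^{1/\alpha})$.

*Proof.* See Appendix B. ∎

**Bounds for general disutilities.** We begin with an upper bound.

**Theorem 2.** Suppose (A1)–(A3) hold. For all sufficiently large $b$ and all $m\ge1$,
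$$\|\bar t_m-e^*\|_2\le\frac C{\sqrt m}+\frac{Cb^8\exp\big(\Lambda_\alpha(Lb)^{1/\alpha}\big)}{m}.$$
If $\psi(y)-cy$ is bounded for some $c>0$, then moreover $K(b)\le Cb$.

*Proof.* See Appendix C. ∎

The next result gives the lower bound, with the exact exponent.

**Theorem 3.** Suppose (A1)–(A3) hold and $\phi$ has imbalance of order $\beta$. Let $\lambda=\beta\Lambda(c_+,c_-)$, and fix $\eta\in(0,\lambda/2)$.

(i) For all sufficiently large $b$ and all $m\ge b^2$,
$$\|\bar t_m-e^*\|_2\le\frac C{\sqrt m}+\frac{e^{(\lambda+\eta)T}}m .$$

(ii) Uniformly over $b^2\le m\le e^{(2\lambda-3\eta)T}$,
$$\mathbb P\Big(|\bar t_m-e^*|\ge\frac{e^{(\lambda-\eta)T}}m\Big)\to1 .$$

In particular, $\log K(b)=(\lambda+o(1))\,b^{1/\alpha}$.

*Proof.* See Appendix D. ∎

**Remark 1.** The lower bound holds for every law satisfying (A3) and every starting point. This includes bounded losses and $t_0=e^*$.

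**Corollary 1.** For every $0<\mu<L$ and $M>0$, there is a disutility satisfying (A1) and (A2) such that, under (A3),
$$\log K(b)=(\Lambda_\alpha+o(1))(Lb)^{1/\alpha}.$$
Hence the exponent in Theorem 2 cannot be lowered.

*Proof.* Let $\theta=\min(L-\mu,M)$ and
$$\psi(y)=Ly-\theta\int_0^{\max(y,0)}\frac{\min(s,1)}{\log(e+s)}\,ds .$$
The integrand vanishes at zero, lies in $[0,1]$ and is $1$-Lipschitz, so (A1) and (A2) hold. The integral is nonnegative, and is asymptotic to $y/\log y$ as $y\to+\infty$. Thus $c_\pm=L$ and $\beta=1$, and Theorem 3 applies. ∎

**Bounds for OCE risk estimation.** Let $m_\epsilon(b)$ be the least $m_0$ such that $\mathbb E|\widehat{\mathrm{oce}}_m-\mathrm{oce}(X)|\le\epsilon$ for all $m\ge m_0$.

**Theorem 4.** Suppose (A1)–(A3) hold, and fix $\epsilon>0$.

(i) If $\psi(y)=cy$, then $(cb/2)^{1/\alpha}\le m_\epsilon(b)\le\lceil(cb)^{1/\alpha}\rceil$ for large $b$.

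(ii) If $\psi(y)-cy$ is bounded for some $c>0$, then $m_\epsilon(b)=O(b^2)$.

(iii) If $\phi$ has imbalance of order $\beta$, then $\log m_\epsilon(b)=(\beta\Lambda(c_+,c_-)+o(1))\,b^{1/\alpha}$.

*Proof.* See Appendix E. ∎

**Remark 2.** The lower bounds concern the estimator of [8]. If $L$ is known, capping the steps at $1/L$ prevents the explosion. Also, Theorem 1 assumes exact arithmetic, so it is not a recommendation to use very large steps in floating point.

## 4 Application: Averaged SGD on quadratics

The cancellation is not limited to scalar problems. Let $H$ be a symmetric matrix with eigenvalues in $[\mu,L]$, and consider
$$x_j=x_{j-1}-\gamma_j\big(H(x_{j-1}-x^*)-Z_j\big),$$
where $x_0$ is deterministic and the $Z_j$ are i.i.d. and centered, with covariance $\Sigma$. Let $\bar x_m=m^{-1}\sum_{i<m}x_i$. Let $s^2=\operatorname{tr}(H^{-1}\Sigma H^{-1})$ be the trace of the limiting covariance in [11].

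**Corollary 2.** For every $b\ge2/\mu$ and $m\ge(Lb)^{1/\alpha}$,
$$\big(m\,\mathbb E|\bar x_m-x^*|^2\big)^{1/2}\le s+\frac{3|x_0-x^*|+8s}{(\mu b)^{1/(2\alpha)}} .$$

*Proof.* In an orthonormal eigenbasis of $H$, each coordinate follows the mean-variance recursion. Its parameter $c$ is the eigenvalue, and its samples are the corresponding coordinates of $x^*+H^{-1}Z_j$. Apply (2) to each coordinate, and use the Euclidean triangle inequality. ∎

## 5 Conclusions and future work

We found the sharp worst-case exponential dependence of the streaming OCE estimator on its step-size constant, and the exact exponent for every imbalanced disutility. For mean-variance risk and its Lipschitz perturbations, the exponential factor disappears after a polynomial burn-in.

Our classification does not cover unbounded perturbations of both signs, such as $g(y)=\operatorname{sign}(y)|y|^\beta$ for large $|y|$ with $\beta<1$. It would also be interesting to characterize the schedules for which the cancellation occurs.

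## A Proof of Lemma 1

Let $N=B^{1/\alpha}$ and $d_j=a_{j+1}-a_j$. The sequence $(d_j)$ is positive and decreasing, and $d_{j-1}\le j^{\alpha-1}/B\le1/2$. Since $P_{j,i}=a_{i+1}(P_{j,i}-P_{j,i+1})$, summation by parts gives
$$S_j=a_j+R_j,\qquad R_j:=\sum_{i\ge j}d_iP_{j,i}.\tag{3}$$

**Case 1: $j>N-1$.** All the $P_{j,i}$ are positive, so $0\le R_j\le d_jS_j$. Hence $1\le w_j\le(1-d_j)^{-1}\le1+2d_j$, which implies the claim.

**Case 2: $0\le j\le N-1$.** We show that
$$0\le R_j\le d_j .\tag{4}$$

Write $(\nabla x)_l=x_l-x_{l+1}$. A sequence $(x_l)_{l\ge0}$ is *completely monotone* (CM) if $\nabla^kx\ge0$ for all $k\ge0$. By Hausdorff's theorem [6, Section VII.3], this holds if and only if $x_l=\int u^l\rho(du)$ for a finite positive measure $\rho$ on $[0,1]$. Products of CM sequences are CM, by the Leibniz rule
$$\nabla^k(xy)_l=\sum_{s=0}^k\binom ks(\nabla^sx)_l\,(\nabla^{k-s}y)_{l+s}.\tag{5}$$
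For $x>0$ and $s\ge0$, the sequence $(x+sl)^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty e^{-(x+sl)v}v^{\alpha-1}dv$ is CM in $l$. So are positive mixtures of such sequences.

We first separate the sign changes from the product $P_{j,i}$. For $k>0$, let
$$r(k)=B(1-\alpha)\int_0^1\big(sk+(1-s)N\big)^{-\alpha}ds .$$
This function decreases from $r(0+)=1$, so $0<r<1$. Integrating gives $(k-N)r(k)=Bk^{1-\alpha}-N$. Therefore
$$1-\frac1{a_k}=\Big(1-\frac Nk\Big)\big(1-r(k)\big).$$
Put $\nu=N-j-1\ge0$ and $Q_l=\prod_{k=j+1}^{j+l}(1-r(k))$. Multiplying the last identity over $k$ gives
$$d_{j+l}P_{j,j+l}=(-1)^l\binom\nu l x_l,\qquad x_l:=d_{j+l}\binom{j+l}{l}^{-1}Q_l .$$

Each of the three factors of $x_l$ is CM in $l$:

- The first equals $(\alpha/B)\int_0^1(j+s+l)^{-\alpha}ds$.
- The second equals $1$ if $j=0$, and $j\int_0^1u^l(1-u)^{j-1}du$ otherwise.
- For the third, $Q\ge0$ and $(\nabla Q)_l=Q_l\,r(j+l+1)$, where $l\mapsto r(j+l+1)$ is CM. If $\nabla^sQ\ge0$ for all $s\le k$, then (5) gives $\nabla^{k+1}Q\ge0$. So $Q$ is CM by induction.

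Thus $x_l=\int u^l\rho(du)$ for a positive measure $\rho$ on $[0,1]$ of mass $x_0=d_j$. As $\nu\ge0$, we have $\sum_l|\binom\nu l|<\infty$, and we may sum under the integral:
$$R_j=\int\sum_{l\ge0}\binom\nu l(-u)^l\,\rho(du)=\int(1-u)^\nu\rho(du)\in[0,d_j],$$
with the convention $0^0=1$. This proves (4).

By (3), $a_j\le S_j\le a_{j+1}$ for all $j\le N-1$. For $j=0$ this is the bound on $S_0$. For $j\ge1$ it gives $w_j\ge1$. Finally, the recursion $S_{j-1}=1+(1-1/a_j)S_j$ gives
$$w_j=1+S_j-S_{j-1}\le1+a_{j+1}-a_{j-1}\le1+2d_{j-1}.\qquad∎$$

## B Proofs of Theorem 1 and Proposition 1

*Proof (Theorem 1).* Here $g=0$ and the $\xi_j$ are centered. By (1),
$$m(\bar t_m-\bar X_m)=S_0\delta_0-S_m\delta_m+\sum_{j\le m}(w_j-1)\xi_j.\tag{6}$$
By Lemma 1, $|S_0\delta_0|\le|\delta_0|/2$ and
$$\sum_{j\le m}(w_j-1)^2\le\frac4{B^2}\sum_{j\le m}j^{\alpha-1}\le\frac{8m^\alpha}{B^2}\le4a_m .$$
So the last term of (6) has norm at most $2\sigma\sqrt{a_m}$.

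For the middle term, note that $\delta_m=P_{0,m}\delta_0+\sum_{j=1}^mP_{j,m}\xi_j/a_j$. Let $V_m=\sum_{j=1}^m(P_{j,m}/a_j)^2$, $N=B^{1/\alpha}$ and $\ell=\lfloor N\rfloor\ge2$. We claim that
$$a_m|P_{0,m}|\le1\quad\text{and}\quad a_mV_m\le9\qquad\text{for all }m\ge\ell.\tag{7}$$

For $k\le\ell$ we have $|1-1/a_k|=(N/k)^\alpha-1\le(\ell+1-k)/k$. Hence $|P_{j,\ell}|\le\binom\ell j^{-1}$. Since $P_{j,\ell}/a_j=P_{j,\ell}-P_{j-1,\ell}$,
$$V_\ell\le4\sum_{j=0}^\ell\binom\ell j^{-2}\le4\Big(2+\frac{\ell-1}{\ell^2}\Big)\le9 .$$
As $a_\ell\le1$, (7) holds at $m=\ell$. For $m>\ell$ we have $0<a_m-1\le a_{m-1}$. By induction,
$$a_m|P_{0,m}|=(a_m-1)|P_{0,m-1}|\le1,\qquad a_mV_m=\frac{(a_m-1)^2V_{m-1}+1}{a_m}\le\frac{9(a_m-1)+1}{a_m}\le9 .$$

Since $S_m\le2a_m$, (7) gives $S_m\|\delta_m\|_2\le2|\delta_0|+6\sigma\sqrt{a_m}$. Substituting in (6) proves the first bound in (2). The second follows because $1/m\le1/N$ and $a_m/m\le1/N$ for $m\ge N$.

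Finally, let $m=\lfloor2^{-1/\alpha}N\rfloor$. We have $S_m\ge a_1$ and $\|\delta_m\|_2\ge\sigma|P_{1,m}|/a_1$. Thus (1) gives
$$m\|\bar t_m-e^*\|_2\ge\sigma|P_{1,m}|-|\delta_0|-2\sigma\sqrt m .$$
Comparing a monotone sum with its integral gives $\log|P_{1,m}|=\sum_{k=2}^m\log((k/N)^{-\alpha}-1)=(\Lambda_\alpha+o(1))N$. This proves the last claim. ∎

*Proof (Proposition 1).* Let $\pi_k=\prod_{l=1}^k(1-1/a_{2l})^2\ge0$. Then
$$\mathbb E\delta_{2k-2}+\mathbb E\delta_{2k-1}=\delta_0\pi_{k-1}(2-1/a_{2k})=\delta_0\,a_{2k}(\pi_{k-1}-\pi_k).$$
Summation by parts gives $\widetilde S=\sum_{k\ge0}\pi_k(a_{2k+2}-a_{2k})$, in which every term is nonnegative. By the same integral comparison, the term with $k=\lfloor2^{-1/\alpha}N/2\rfloor$ equals $\exp((\Lambda_\alpha+o(1))N)$. ∎

## C Proof of Theorem 2

In this appendix and the next, $b$ is sufficiently large and $n=\lceil b^2\rceil$. We write $x^\pm=\max(\pm x,0)$. For $p,q>0$, define
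$$F(\gamma)=\max\{1,\,(p\gamma-1)^+(q\gamma-1)^+\}.$$
This function is nondecreasing, and it exceeds one exactly when $\gamma>1/p+1/q$. Consequently,
$$\frac12\int_0^\infty\log F(bz^{-\alpha})\,dz=T\Lambda(p,q).\tag{8}$$

We first bound the size of the explosion.

**Lemma 2.** Suppose (A1) and (A3) hold. Suppose also that $\psi(y)/y\le p$ for all large positive $y$, and $\psi(y)/y\le q$ for all large negative $y$. Then, with $C$ also depending on $p$ and $q$,
$$\Big\|\max_{j\le n}|\delta_j|\Big\|_4\le Cb^6e^{T\Lambda(p,q)} .$$

*Proof.* Up to a bounded error, $\psi(y)=h(y)y$, where $h(y)\in[0,p]$ for $y>0$ and $h(y)\in[0,q]$ for $y<0$. As $\psi$ is $L$-Lipschitz,
$$\delta_j=\big(1-\gamma_jh(-\delta_{j-1})\big)\delta_{j-1}+\gamma_jv_j,\qquad|v_j|\le L|\xi_j|+C .$$
It follows that, coordinatewise, $(\delta_j^+,\delta_j^-)\le\mathcal M_j(\delta_{j-1}^+,\delta_{j-1}^-)+\gamma_j|v_j|\,(1,1)$, where
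$$\mathcal M_j(x,y)=\big(\max\{x,(p\gamma_j-1)^+y\},\ \max\{y,(q\gamma_j-1)^+x\}\big).$$
These maps are monotone, subadditive and positively homogeneous on $[0,\infty)^2$.

Each coordinate of $\mathcal M_j\circ\dots\circ\mathcal M_{k+1}(1,1)$ is a product over some indices $j_1<j_2<\cdots$, with factors that alternate between the forms $(p\gamma_{j_i}-1)^+$ and $(q\gamma_{j_i}-1)^+$. The $l$-th consecutive pair of factors has product at most $F(\gamma_{2l-1})$. An unpaired last factor is at most $Cb$. By (8) and monotonicity, each coordinate is therefore at most
$$Cb\prod_{l\ge1}F(\gamma_{2l-1})\le Cb\,F(b)\,e^{T\Lambda(p,q)}\le Cb^3e^{T\Lambda(p,q)} .$$
Iterating the coordinatewise inequality gives
$$\max_{j\le n}|\delta_j|\le Cb^3e^{T\Lambda(p,q)}\Big(|\delta_0|+\sum_{k\le n}\gamma_k|v_k|\Big).$$
The last bracket has $L^4$ norm at most $Cb^3$. ∎

Next we bound the contribution of the later iterates.

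**Lemma 3.** Suppose (A1)–(A3) hold. For $j\ge n$ and $m\ge n$,
$$\|\delta_j\|_4\le C\sqrt{\gamma_j},\qquad\Big\|\sum_{i=n}^{m-1}\delta_i\Big\|_2\le C\big(\sqrt m+bm^{1-\alpha}\big).$$

*Proof.* For fixed $x$, let $U=\psi(\xi_1-x)$. Then $x\,\mathbb EU\le-\mu x^2$ and $\|U\|_4\le C(1+|x|)$. Also $(x+v)^4\le x^4+4x^3v+8x^2v^2+3v^4$. For all sufficiently small $\gamma$, we obtain
$$\mathbb E(x+\gamma U)^4\le(1-4\mu\gamma+C\gamma^2)x^4+C\gamma^2x^2+C\gamma^4\le(1-2\mu\gamma)x^4+C_1\gamma^3 .$$
The last step uses $C\gamma^2x^2\le\mu\gamma x^4+C'\gamma^3$.

Let $k=\lfloor n/2\rfloor$. For $j>k$ we have $\gamma_j=O(b^{1-2\alpha})\to0$, so this inequality applies. Moreover, $\gamma_{j-1}^2\le(1+6/j)\gamma_j^2\le(1+\mu\gamma_j)\gamma_j^2$. Thus $A_j=\mathbb E\delta_j^4-(C_1/\mu)\gamma_j^2$ satisfies $A_j\le(1-2\mu\gamma_j)A_{j-1}$. For $j\ge n$, it follows that
$$\mathbb E\delta_j^4\le(C_1/\mu)\gamma_j^2+e^{-\mu bj^{1-\alpha}}\,\mathbb E\delta_k^4 .$$
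Lemma 2 with $p=q=L$ gives $\mathbb E\delta_k^4\le e^{CT}$. We have $bj^{1-\alpha}\ge b^{3-2\alpha}$, and $3-2\alpha>1/\alpha$. So the last term is at most $e^{-\mu bj^{1-\alpha}/2}\le C\gamma_j^2$. This proves the first claim.

For the second, let $f(x)=-\mathbb E\psi(\xi_1-x)$ and $h_0=f'(0)\ge\mu$. By (A2), $|f(x)-h_0x|\le Mx^2/2$. The variables $D_j=\psi(Y_j)+f(\delta_{j-1})$ are martingale differences, with $\mathbb ED_j^2\le C$ for $j>n$. The update gives
$$h_0\sum_{j=n+1}^m\delta_{j-1}=\sum_{j=n+1}^m\frac{\delta_{j-1}-\delta_j}{\gamma_j}+\sum_{j=n+1}^mD_j-\sum_{j=n+1}^m\big(f(\delta_{j-1})-h_0\delta_{j-1}\big).$$
For $m>n$, the first sum on the right equals
$$\frac{\delta_n}{\gamma_{n+1}}-\frac{\delta_m}{\gamma_m}+\sum_{j=n+1}^{m-1}\delta_j\big(\gamma_{j+1}^{-1}-\gamma_j^{-1}\big).$$
Since $\gamma_{j+1}^{-1}-\gamma_j^{-1}\le j^{\alpha-1}/b$, the first claim bounds its $L^2$ norm by $Cm^{\alpha/2}$. The second sum has norm at most $C\sqrt m$. The third has norm at most $C\sum_{j=n}^{m-1}\|\delta_j\|_4^2\le Cbm^{1-\alpha}$. ∎

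*Proof (Theorem 2).* Lemma 2 with $p=q=L$ gives $\|\sum_{i<n}|\delta_i|\|_2\le Cb^8e^{T\Lambda(L,L)}$. By considering whether $m^{\alpha-1/2}\ge b$, we see that
$$bm^{1-\alpha}\le\sqrt m+b^{1/(2\alpha-1)} .\tag{9}$$
Together with Lemma 3, this proves the first claim, since the exponential absorbs the last power of $b$.

Now fix $c>0$, and let $G=\sum_{j=1}^nw_jg(Y_j)$. Apply (1) at time $n$. By Lemmas 1 and 3, the terms on its right side other than $G/c$ have $L^2$ norm at most $Cn$. Adding the later iterates by Lemma 3, we obtain, for $m\ge b^2$,
$$\big\|m(\bar t_m-e^*)-G/c\big\|_2\le C\big(\sqrt m+bm^{1-\alpha}+b^2\big)\le3Cb\sqrt m .\tag{10}$$
If $g$ is bounded, then $|G|\le Cb^2\le Cb\sqrt m$, which proves the second claim. ∎

## D Proof of Theorem 3

We first show that the exponent in Lemma 2 is attained, with both signs.

**Lemma 4.** Suppose (A1) and (A3) hold and the limits $c_\pm$ exist. For each $\eta>0$, with probability tending to one, both $\max_{j\le n}Y_j$ and $\max_{j\le n}(-Y_j)$ exceed $e^{(\Lambda(c_+,c_-)-\eta)T}$.

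*Proof.* Choose $0<p<c_+$ and $0<q<c_-$ such that $\Lambda(p,q)>\Lambda(c_+,c_-)-\eta$. Let $J=\lfloor u(p,q)T\rfloor$ and $\kappa=\min(p/q,q/p)$. Then $J=o(b^2)$, and $\gamma_j\ge1/p+1/q$ for $j\le J$.

Let $\tau$ be the first index with $X_\tau\ne t_0$. It is almost surely finite by (A3), and it does not depend on $b$. Since $\psi(0)=0$, the iterate does not move before time $\tau$. Hence $|t_\tau-t_0|\ge\mu b\tau^{-\alpha}|X_\tau-t_0|$. Also,
$$\mathbb P\Big(\max_{j\le J+1}|\xi_j|>\sqrt b\Big)\le\frac{(J+1)\,\mathbb E\xi_1^4}{b^2}\to0 .$$
So the following event has probability tending to one:
$$\tau\le\log b,\qquad|\delta_\tau|\ge b^{3/4},\qquad\max_{j\le J+1}|\xi_j|\le\sqrt b .$$
We work on this event.

Suppose $\tau<j\le J$ and $|\delta_{j-1}|\ge\kappa b^{3/4}$. Then $Y_j=-\delta_{j-1}(1+O(b^{-1/4}))$. Thus $\psi(Y_j)/(-\delta_{j-1})$ is at least $p$ if $\delta_{j-1}<0$, and at least $q$ if $\delta_{j-1}>0$. The step therefore reverses the sign of $\delta$, and multiplies its size by at least $p\gamma_j-1$ or $q\gamma_j-1$, respectively.

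Each of these factors is at least $\kappa$. Two consecutive factors, the second at time $j$, have product at least $F(\gamma_j)\ge1$. By induction, the signs alternate for $\tau\le j\le J$, and
$$|\delta_j|\ge\kappa b^{3/4}\prod_{l\ge1:\ \tau+2l\le j}F(\gamma_{\tau+2l}).$$
For $j\in\{J-1,J\}$, the logarithm of the product is at least
$$\frac12\int_{\tau+2}^J\log F(bz^{-\alpha})\,dz=T\Lambda(p,q)-o(T).$$
Thus $Y_J$ and $Y_{J+1}$ have opposite signs and the required size. ∎

*Proof (Theorem 3).* Take $c$ and $g$ from Definition 2, and let $G$ be as in (10).

(i) For each $\beta'>\beta$, we have $|g(y)|\le C(1+|y|)^{\min(\beta',1)}$. Apply Lemma 2 with $p,q$ slightly larger than $c_+,c_-$. Since $Y_j=\xi_j-\delta_{j-1}$ and $w_j\le2$, Jensen's inequality gives
$$\|G\|_2\le Cn\Big(1+\big\|\max_{j\le n}|Y_j|\big\|_2\Big)^{\min(\beta',1)}\le e^{(\lambda+\eta/2)T}$$
for large $b$, provided $\beta',p,q$ are close enough to $\beta,c_+,c_-$. The claim follows from (9) and (10).

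(ii) Suppose $g\ge-C$. If $g$ is instead bounded above, the same argument applies to $-g$ and $-G$. Since $1\le w_j\le2$,
$$G\ge\max_{j\le n}g(Y_j)^+-2Cn .$$
On one of the two half-lines, $g(y)=|y|^{\beta+o(1)}$. By Lemma 4, $G/c\ge2e^{(\lambda-\eta)T}$ with probability tending to one. For $b^2\le m\le e^{(2\lambda-3\eta)T}$, (10) and Markov's inequality give
$$\mathbb P\Big(\big|m(\bar t_m-e^*)-G/c\big|>e^{(\lambda-\eta)T}\Big)\le Cb^2e^{-\eta T}\to0 .$$
This proves (ii).

The formula for $\log K(b)$ follows from (i), and from (ii) at $m=n$, since $\eta$ is arbitrary. ∎

## E Proof of Theorem 4

Let $\Phi_m(t)=t+m^{-1}\sum_{i\le m}\phi(X_i-t)$ and $\Delta=\bar t_m-e^*$. By Taylor's theorem, for some random $h\in[\mu,L]$,
$$\widehat{\mathrm{oce}}_m=\Phi_m(e^*)+\Phi_m'(e^*)\Delta+\frac h2\Delta^2 .$$
Both $\Phi_m(e^*)-\mathrm{oce}(X)$ and $\Phi_m'(e^*)$ are averages of centered i.i.d. variables, with finite variance by (A1) and (A3). Moreover, $|\Phi_m'(e^*)\Delta|\le\mu\Delta^2/4+\Phi_m'(e^*)^2/\mu$. Hence
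$$\frac\mu4\|\Delta\|_2^2-\frac C{\sqrt m}\le\mathbb E\big|\widehat{\mathrm{oce}}_m-\mathrm{oce}(X)\big|\le L\|\Delta\|_2^2+\frac C{\sqrt m}.\tag{11}$$

Part (i) follows from (11) and the two parts of Theorem 1. Part (ii) follows from (11) and the bound $K(b)\le Cb$ in Theorem 2.

For (iii), fix $\eta\in(0,\lambda/2)$. By Theorem 3(i), the right side of (11) tends to zero uniformly over $m\ge e^{(\lambda+2\eta)T}$. By Theorem 3(ii), the left side tends to infinity at $m=\lfloor e^{(\lambda-2\eta)T}\rfloor$. Letting $\eta\downarrow0$ completes the proof. ∎
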